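\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\I}{\mathcal{I}}
\newcommand{\Pbase}{P_{\mathrm{base}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Coverage Sums: A Short Proof of the AAC-CG Selection Guarantee for ALT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Le and Ngo's guarantee for AAC-CG, which selects landmarks for A* by
continuous greedy and pipage rounding. The proof writes the ALT objective as a weighted coverage
sum. Its approximation bound then follows from two scalar inequalities for each term, without a
coupling or a separate treatment of fractional oracles. One application of Hoeffding's inequality
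per feasible set gives the sampling term. A Lipschitz estimate gives almost-everywhere
differentiability. We recover every assertion of the original theorem, with better constants.
For $m$ labels and $T$ steps, the factor is $1-\big(1-(1-e^{-m/T})/m\big)^T$ for exact and
entropic oracles alike. When $T\leq m$, this factor has the optimal order $T/m$.
\end{abstract}

\section{Introduction}

A* with node reopenings finds shortest paths when its heuristic is \emph{admissible}, meaning that
it never overestimates the remaining distance. ALT obtains such heuristics from distances to
landmarks \citep{goldberg2005}. Memory limits the number of stored distances, so the landmarks
must be selected. \citet{rayner2013} cast this choice as maximizing the mean heuristic value under
a query distribution.

\citet{le2026} optimize that objective with AAC-CG, a continuous-greedy selector that can be made
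differentiable. Their main guarantee (Theorem~10) accounts for finitely many steps, an inexact
oracle, and a finite query sample. Its proof treats the objective as a general submodular function.
It couples two random sets and bounds the probability that a step adds exactly one item, separately
for integral and fractional oracle outputs. For differentiability, it sorts the bounds, solves for
the oracle, and applies the analytic implicit function theorem. It then removes zero sets of
analytic functions at every step.

\paragraph{Coverage sums.} A maximum of lower bounds exceeds a threshold exactly when one of the
bounds does. The objective is therefore a weighted coverage function, as is known for facility
location \citep{karimi2017}. We observe that AAC-CG can be analyzed one term of this sum at a time.
Each term contains the product $\prod_{i\in A}(1-x_i)$ for a set $A$ of items. The same product
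appears in the oracle weights, and each step shrinks it. Our contributions are:

\textbf{(C1) A termwise approximation proof.} Two inequalities for this product give the
finite-step bound for all oracle outputs at once (Proposition~\ref{prop:cg}).

\textbf{(C2) Differentiability without tie analysis.} The signs of the input determine whether the
oracle's normalizing denominator vanishes. With those signs fixed, every operation is locally
Lipschitz (Proposition~\ref{prop:entropic}).

\textbf{(C3) The full guarantee with better constants.} Theorem~\ref{thm:main} implies the
original theorem. At $T=100$ and $m=64$, the exact-oracle factor rises from $0.412$ to $0.524$.

\section{Background and notation}

We use the setting and algorithm of \citet{le2026}, with exact distances and arithmetic.
We use none of their lemmas.

\subsection{ALT bounds and admissibility}

Let $d$ be the shortest-path distance in a finite graph with positive weights. Each landmark $l$ in
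a fixed pool supplies two \emph{items}. Their bounds on a query $q=(s,t)$ are $d(l,t)-d(l,s)$ and
$d(s,l)-d(t,l)$. For symmetric distances, the two merge into one item with bound $|d(l,s)-d(l,t)|$.
Write $\I$ for the set of items and $B_i(q)$ for the bound of item $i$.
For $R\subseteq\I$ and $x\in[0,1]^{\I}$, define
\[
h_R(q)=\max\big(\{0\}\cup\{B_i(q):i\in R\}\big),\qquad
h_x(q)=\mathbb E_{R\sim\mathrm{Bernoulli}(x)}[h_R(q)].
\]
The triangle inequality gives $B_i(s,t)\leq d(s,t)$. Maxima and averages preserve this bound, so
\begin{equation}\label{eq:adm}
0\leq h_R\leq d\qquad\text{and}\qquad 0\leq h_x\leq d.
\end{equation}
This also holds with infinite distances, if we omit differences whose subtracted distance is infinite.

The pool and the endpoints of the query distribution $Q$ lie in one component, strongly connected
if the graph is directed. Let $D_Q$ be the largest distance of a query in the support of $Q$.
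Let $D_L$ be the largest range, over that component, of an item's label $d(l,\cdot)$ or
$d(\cdot,l)$. Every bound is a difference of two entries of one label. Hence
$0\leq h_R\leq D:=\min(D_Q,D_L)$ on the support of $Q$.

\subsection{Selection objective and AAC-CG}

\paragraph{Objective and bases.} Partition $\I$ into blocks $\I_b$ with integer budgets
$1\leq m_b<|\I_b|$, and put $m=\sum_b m_b$. A \emph{base} contains exactly $m_b$ items from each
block. Two directional blocks give Le and Ngo's fixed split. One block gives their free split and
their symmetric case. Let $M$ be the number of bases. Let $P$ consist of the $x\in[0,1]^{\I}$ whose
block sums are at most $m_b$, and let $\Pbase$ consist of those whose block sums equal $m_b$.

Draw $q_1,\ldots,q_n$ independently from $Q$, after fixing the graph and pool. Set
\[
F(R)=\mathbb E_Q[h_R],\qquad
\hat F(R)=\frac1n\sum_{j=1}^n h_R(q_j),\qquad
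\Phi(x)=\frac1n\sum_{j=1}^n h_x(q_j).
\]
Thus $\Phi$ is the multilinear extension of $\hat F$, and $\Phi(\mathbf 1_R)=\hat F(R)$.
Let $\OPT$ be a base maximizing $F$.

\paragraph{Continuous greedy.} Fix an integer $T\geq1$ and put
$w(x)=(\mathbf1-x)\odot\nabla\Phi(x)$. Start from $x_0=0$. For $0\leq k<T$, set $w_k=w(x_k)$ and
$x_{k+1}=x_k+v_k/T$, where an oracle with error at most $\varepsilon$ returns
\[
v_k\in\Pbase,\qquad \ip{v_k}{w_k}\geq\max_{u\in P}\ip{u}{w_k}-\varepsilon.
\]
Every coordinate of $x_k$ lies in $[0,k/T]$, and $x_T\in\Pbase$.

\paragraph{Pipage rounding.} Start from $x=x_T$. While $x$ is not integral, choose two fractional
coordinates $i,j$ in one block. They exist because block sums are integers. Move to the endpoint of
$\{x+r(e_i-e_j):r\in\mathbb R\}\cap[0,1]^{\I}$ with the larger value of $\Phi$. Each move keeps the
block sums and makes another coordinate integral. The process ends at the indicator of a base $S$.

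\paragraph{Entropic oracle.} Obtain $\bar w$ by dividing each block of $w\geq0$ by its largest
entry, leaving zero blocks unchanged. For $\tau>0$, this oracle maximizes
$\ip{v}{\bar w}+\tau H(v)$ over $\Pbase$. Here $H(v)=\sum_i h_2(v_i)$ and
$h_2(p)=-p\log p-(1-p)\log(1-p)$, with $0\log0=0$. Write $H_{\max}=\max_{\Pbase}H$ and
$f_{\max}=\max_i\hat F(\{i\})$.

\paragraph{Finite-step factors.} Le and Ngo's factor is $\alpha_T=1-e^{-c_T}$. They take
$c_T=(1-1/T)^{m-1}$ if every $v_k$ is a vertex of $P$, and $c_T=(1-1/T)^m$ otherwise, with $0^0=1$.
Our factor is
\[
\beta_T=1-(1-\gamma)^T,\qquad\text{where}\qquad \gamma=\frac{1-e^{-m/T}}{m}\in(0,1).
\]

\subsection{Two standard tools}

\emph{Hoeffding's inequality} \citep{hoeffding1963}. Take $n$ i.i.d.\ variables with values in an
interval of length $\ell$, and let $0<\eta<1$. Their average exceeds its expectation by more than
$\ell\sqrt{\log(1/\eta)/(2n)}$ with probability at most $\eta$.

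\emph{Rademacher's theorem} \citep[Section~3.1]{evans2015}. A locally Lipschitz map from an open
subset of $\mathbb R^a$ to $\mathbb R^b$ is differentiable almost everywhere.

\section{Method: coverage sums}

We first write the objective and the oracle weights as coverage sums. From these formulas we derive
the finite-step bound and the properties of the entropic oracle. The selection guarantee follows.

\subsection{Coverage form of the objective}

Sums over $A$ range over the nonempty subsets of $\I$. With $(\cdot)_+=\max(0,\cdot)$, define
\[
\lambda_A(q)=\Big(\min_{i\in A}B_i(q)-h_{\I\setminus A}(q)\Big)_+,\qquad
\mu_A=\frac1n\sum_{j=1}^n\lambda_A(q_j),\qquad
p_A(x)=\prod_{i\in A}(1-x_i).
\]

\begin{lemma}[Coverage form]\label{lem:cover}
For all real values of the bounds and all $x\in[0,1]^{\I}$,
\[
h_x(q)=\sum_A\lambda_A(q)\big(1-p_A(x)\big),\qquad
\Phi(x)=\sum_A\mu_A\big(1-p_A(x)\big),\qquad
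w_i(x)=\sum_{A\ni i}\mu_A\,p_A(x).
\]
\end{lemma}

\begin{proof}
For $\theta\geq0$, let $A_\theta=\{i:B_i(q)>\theta\}$. The thresholds with $A_\theta=A$ form an
interval of length $\lambda_A(q)$. A set $R$ meets $A_\theta$ exactly when $\theta<h_R(q)$.
Hence $h_R(q)=\sum_{A:A\cap R\neq\emptyset}\lambda_A(q)$. A $\mathrm{Bernoulli}(x)$ set misses $A$
with probability $p_A(x)$, which gives the first two formulas. The third follows because
$(1-x_i)\,\partial_ip_A$ equals $-p_A$ for $i\in A$ and is zero otherwise.
\end{proof}

\subsection{Continuous greedy and rounding}

\begin{proposition}[Finite-step bound]\label{prop:cg}
For every training sample and every base $O$,
\[
\hat F(S)\geq\Phi(x_T)\geq\beta_T\big(\hat F(O)-\varepsilon\big).
\]
Moreover, $\beta_T\geq\alpha_T$ for both choices of $c_T$.
\end{proposition}

\begin{proof}
\emph{One term.} Fix $k<T$ and $A$. Write $x=x_k$, $v=v_k$, and $v(A)=\sum_{i\in A}v_i\in[0,m]$.
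We claim that
\begin{align}
p_A(x)-p_A(x+v/T)&\geq\gamma\,p_A(x)\,v(A),\label{eq:gain}\\
p_A(x)\,|O\cap A|&\geq p_A(x)-p_A(\mathbf1_O).\label{eq:gap}
\end{align}
For Eq.~\eqref{eq:gain}, multiply the inequalities
$0\leq1-x_i-v_i/T\leq(1-x_i)(1-v_i/T)\leq(1-x_i)e^{-v_i/T}$ over $i\in A$.
This gives $p_A(x+v/T)\leq p_A(x)e^{-v(A)/T}$. On $[0,m]$, the convex function $e^{-r/T}$ lies below
its chord $1-\gamma r$, which proves Eq.~\eqref{eq:gain}. For Eq.~\eqref{eq:gap}, note that
$p_A(\mathbf1_O)$ is $0$ if $O$ meets $A$ and $1$ otherwise.

\emph{All terms.} By Lemma~\ref{lem:cover}, $\sum_A\mu_Ap_A(x)u(A)=\ip{u}{w(x)}$ for every vector
$u$. Sum Eqs.~\eqref{eq:gain} and~\eqref{eq:gap} with weights $\mu_A\geq0$, and apply the oracle
condition between them:
\[
\Phi(x_{k+1})-\Phi(x_k)\geq\gamma\ip{v_k}{w_k}
\geq\gamma\big(\ip{\mathbf1_O}{w_k}-\varepsilon\big)
\geq\gamma\big(\hat F(O)-\varepsilon-\Phi(x_k)\big).
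\]
So $\Delta_k=\hat F(O)-\varepsilon-\Phi(x_k)$ satisfies $\Delta_{k+1}\leq(1-\gamma)\Delta_k$.
Since $\Phi(0)=0$, we obtain $\Phi(x_T)\geq\beta_T(\hat F(O)-\varepsilon)$.

\emph{Rounding.} Along a pipage segment, $p_A$ is either affine in $r$ or a non-negative multiple of
the concave function $(1-x_i-r)(1-x_j+r)$. Thus $\Phi$ is convex on the segment, and moving to the
better endpoint cannot lower it.

\emph{Constants.} If $m=1$, then $\beta_T=1-1/e\geq\alpha_T$. If $m\geq2$, Jensen's inequality gives
\[
T\gamma=\int_0^1e^{-mr/T}\,dr\geq e^{-m/(2T)}\geq e^{-(m-1)/T}\geq(1-1/T)^{m-1}\geq c_T.
\]
Hence $\beta_T\geq1-e^{-T\gamma}\geq\alpha_T$.
\end{proof}

\subsection{The entropic oracle}

We now regard the algorithm as a function of the \emph{bound matrix}
$B=(B_i(q_j))\in\mathbb R^{n\times|\I|}$.

\begin{proposition}[Oracle error and differentiability]\label{prop:entropic}
With the entropic oracle:
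\begin{enumerate}
\item[(a)] Every step has error at most $\tau f_{\max}H_{\max}$.
\item[(b)] Every $x_k$ and every $h_{x_k}(q_j)$ is differentiable in $B$ almost everywhere.
\end{enumerate}
\end{proposition}

\begin{proof}
For $k<T$, all coordinates of $x_k$ are below one, so $0<p_A(x_k)\leq1$. Compare
$w_{k,i}=\sum_{A\ni i}\mu_Ap_A(x_k)$ with $\hat F(\{i\})=\sum_{A\ni i}\mu_A$. We obtain
\begin{equation}\label{eq:sign}
0\leq w_{k,i}\leq f_{\max},\qquad
w_{k,i}>0\iff\hat F(\{i\})>0\iff\text{column $i$ of $B$ has a positive entry}.
\end{equation}

\emph{(a)} Write $w=w_k$ and $v=v_k$. Since $w\geq0$, it suffices to compare $v$ with
$u\in\Pbase$. The oracle optimizes each block $b$ separately, so
$\ip{u_b-v_b}{\bar w_b}\leq\tau(H(v_b)-H(u_b))\leq\tau H(v_b)$. Multiply by
$\|w_b\|_\infty\leq f_{\max}$ and sum over $b$.

\emph{(b)} Let $v,v'$ be oracle outputs for normalized weights $a,a'$, and let $y=(v+v')/2$.
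Compare each output with $y$ and add the two inequalities:
\[
\tfrac12\ip{v-v'}{a-a'}\geq\tau\big(2H(y)-H(v)-H(v')\big)\geq\tau\|v-v'\|_2^2.
\]
The last step holds because $h_2''\leq-4$, so $H+2\|\cdot\|_2^2$ is concave. By Cauchy--Schwarz,
$\|v-v'\|_2\leq\|a-a'\|_2/(2\tau)$. The output is therefore unique and Lipschitz in $\bar w$.

Restrict $B$ to one open orthant. Each $\lambda_A(q_j)$ is Lipschitz in $B$, and $p_A$ is a
polynomial. So if $x_k$ is locally Lipschitz in $B$, Lemma~\ref{lem:cover} shows that $w_k$ and
$h_{x_k}(q_j)$ are too. By Eq.~\eqref{eq:sign}, each block maximum of $w_k$ is either zero
throughout the orthant or positive throughout it. Hence $\bar w_k$, $v_k$, and $x_{k+1}$ are locally
Lipschitz. Induction from $x_0=0$ covers all steps. Rademacher's theorem finishes the proof, since
the open orthants omit only a null set.
\end{proof}

\subsection{Finite-sample guarantee}

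\begin{theorem}[AAC-CG selection guarantee]\label{thm:main}
Let $n,T\geq1$ and $\delta\in(0,1)$. Run AAC-CG with oracle error at most $\varepsilon$, and let $S$
be the rounded base. Then $h_S$ and every $h_{x_k}$ are admissible. With probability at least
$1-\delta$, both of the following hold:
\begin{align}
F(S)&\geq\beta_TF(\OPT)-\beta_T\varepsilon-(1+\beta_T)D\sqrt{\frac{\log(M/\delta)}{2n}},
\label{eq:new}\\
F(S)&\geq\alpha_TF(\OPT)-\alpha_T\varepsilon-(1+\alpha_T)D\sqrt{\frac{\log(2M/\delta)}{2n}}.
\label{eq:old}
\end{align}
For the entropic oracle, we may take $\varepsilon=\tau f_{\max}H_{\max}$. Its iterates $x_k$ and
values $h_{x_k}(q_j)$ are differentiable at almost every bound matrix.
\end{theorem}

Without Eq.~\eqref{eq:new}, this is Theorem~10 of \citet{le2026}.

\begin{proof}
Equation~\eqref{eq:adm} gives admissibility, and Proposition~\ref{prop:entropic} gives the entropic
claims. Put $\rho=D\sqrt{\log(M/\delta)/(2n)}$. For each fixed base $R$, the variable
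$h_R(q)-\beta_Th_{\OPT}(q)$ lies in $[-\beta_TD,D]$. Apply Hoeffding's inequality to it with
$\eta=\delta/M$. With probability at least $1-\delta$, all $M$ bases satisfy
\[
F(R)-\beta_TF(\OPT)\geq\hat F(R)-\beta_T\hat F(\OPT)-(1+\beta_T)\rho.
\]
Taking $R=S$ and applying Proposition~\ref{prop:cg} with $O=\OPT$ proves Eq.~\eqref{eq:new}.

Rewrite that inequality as $F(S)+\rho\geq\beta_T(F(\OPT)-\varepsilon-\rho)$. Its left side is
non-negative, so it stays true when we replace $\beta_T$ by any number in $[0,\beta_T]$.
Choose $\alpha_T$ and enlarge $M$ to $2M$ to obtain Eq.~\eqref{eq:old}.
\end{proof}

\paragraph{Interpreting the guarantee.} The factor $\beta_T$ does not depend on the oracle, and it
tends to $1-1/e$ as $T\to\infty$. At $T=100$, the value used in Le and Ngo's primary comparison,
the factors are as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Label budget $m$ & 4 & 8 & 16 & 32 & 64\\
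\midrule
$\alpha_T$ (vertex oracle) & 0.621 & 0.606 & 0.577 & 0.519 & 0.412\\
$\beta_T$ (any oracle) & 0.627 & 0.619 & 0.605 & 0.577 & 0.524\\
\bottomrule
\end{tabular}
\end{center}
The factors separate further when $m$ is much larger than $T$. Then $\alpha_T\leq e^{-(m-1)/T}$ is
exponentially small, whereas $\beta_T$ has order $T/m$. Appendix~\ref{app:limits} shows that this
order cannot be improved.

\section{Related work}

\paragraph{Continuous greedy.} The algorithm, its marginal-gain weights, and the strategy of
contracting the optimality gap come from \citet{calinescu2011}. Their analysis couples two random
sets. \citet{golovin2014} extend it to additive oracle errors, and \citet{le2026} follow the same
route. Our Eq.~\eqref{eq:gain} replaces the coupling, and Eq.~\eqref{eq:gap} replaces the appeal to
submodularity. \citet{ganz2026} reach the limiting factor $1-1/e$ with a simple Poisson process that
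needs no rounding. That result concerns a different algorithm and does not bound the AAC-CG iterates.

\paragraph{Coverage and rounding.} \citet{karimi2017} write facility location as weighted coverage,
with the product formula for its multilinear extension. They then run projected stochastic gradient
ascent on a concave upper bound. Lemma~\ref{lem:cover} is their decomposition, indexed by sets so
that no sorting is needed. Bounding such a product by a chord is familiar from \citet{goemans1994}
and \citet{ageev2004}. We apply that device to a single step, where it resembles a
multiplicative-weights potential argument \citep{arora2012}. Pipage rounding and its convexity
argument are due to \citet{ageev2004}.

\paragraph{Smoothing and sampling.} The Lipschitz bound for a strongly regularized maximizer is
standard \citep{nesterov2005}. Proposition~\ref{prop:entropic}(a) repeats Le and Ngo's entropy
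comparison. Their sampling argument also uses Hoeffding's inequality and a union bound. They apply
it to each $h_R$, while we apply it to the one difference that the theorem needs.

\section{Discussion}

One representation supports the whole argument. The factors $p_A$ control progress and rounding.
Their positivity controls the oracle's normalization, and the coefficients $\lambda_A$ carry all
dependence on the bound matrix.

\subsection{Limitations}
\begin{itemize}
\item \emph{Scope.} The proof uses the coverage structure of ALT. Le and Ngo's auxiliary
Proposition~8 also treats arbitrary monotone submodular functions and matroids, and gives higher
smoothness of the oracle. Their Theorem~10 asserts neither, and we do not reprove them.
\item \emph{Search effort.} Like the original, the guarantee bounds mean heuristic value.
It gives no bound on A* expansions.
\end{itemize}

\subsection{Future directions}
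We determine the worst-case finite-step ratio only up to a constant factor. Its exact value for
given $m$ and $T$ remains to be found.

\section{Conclusion}

We proved the AAC-CG selection guarantee from a coverage identity, two scalar inequalities, and a
Lipschitz estimate. The only outside results are Hoeffding's inequality and Rademacher's theorem.
The proof treats all oracle outputs together and improves the finite-step factor.

\appendix

\section{Approximation limits}\label{app:limits}

Theorem~\ref{thm:main} does not depend on this appendix. Part~(a) below is the hardness conclusion
of \citet[Theorem~11]{le2026}, which we obtain from an unweighted variant of their reduction.
It uses the theorem of \citet{feige1998}: for every $\eta>0$, approximating maximum coverage within
$1-1/e+\eta$ is NP-hard.

\begin{proposition}[Limits of the factor]\label{prop:limits}
The following hold on unweighted undirected graphs with one block and a single query target.
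\begin{enumerate}
\item[(a)] For supplied pools and query distributions, approximating $F(\OPT)$ within
$1-1/e+\eta$ is NP-hard for every $\eta>0$.
\item[(b)] For $m\geq2$ and $T\leq m$, we have $\beta_T\geq(1-1/e)^2\,T/m$. Some exact-oracle run
has $\hat F(S)\leq(T/m)\max_O\hat F(O)$, where the maximum over bases is positive.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{(a)} Given subsets $C_1,\ldots,C_K$ of a finite set $U$, create a vertex for each $z\in U$,
landmarks $l_1,\ldots,l_K$, and a hub $o$. Join $o$ to every other vertex, and join $l_j$ to $z$
when $z\notin C_j$. Then $d(l_j,o)=1$ and $d(l_j,z)=1+\mathbf1[z\in C_j]$, so
$B_{l_j}(z,o)=\mathbf1[z\in C_j]$. For $Q$ uniform on the queries $(z,o)$, the value $F(R)$ is the
fraction of $U$ covered by the selected sets. Feige's theorem applies.

\emph{(b)} Since $T\leq m$, we have $(1-1/e)T/m\leq T\gamma\leq1$. Therefore
$\beta_T\geq1-e^{-T\gamma}\geq(1-1/e)T\gamma\geq(1-1/e)^2\,T/m$.

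For the upper bound, use the graph from~(a) with $U=\{1,\ldots,m\}$ and $m$ copies of each
singleton. Let the training sample contain each query once, so the best base has value $1$.
Suppose the first $k<T$ steps chose the copies of $\{1\},\ldots,\{k\}$. The $m$ copies of $\{k+1\}$
then have the largest possible weight, $1/m$, so an exact oracle may return them. In this run,
$x_T$ is supported on copies of $T$ singletons. Pipage rounding never changes a zero coordinate,
so $\hat F(S)\leq T/m$.
\end{proof}

\end{document}
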